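\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sm}{\mathsf{Smooth}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\RegSq}{\mathbf{Reg}_{\mathsf{Sq}}}
\newcommand{\el}{\mathsf{el}}
\newcommand{\Ldim}{\mathsf{Ldim}}
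\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\alg}{\textsf{ReserveIGW}}
\newcommand{\sigw}{\textsf{SmoothIGW}}

\title{Smooth Regret without Generalization Across Actions:\\
Tight Rates between $\sqrt{T}$ and $T^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Mineiro showed that a contextual bandit learner can compete with the best $h$-smoothed action distribution at regret $\sqrt{T/h}$, on any action space, if the mean loss can be learned jointly over contexts and actions. We determine how much of this guarantee survives when every action has its own regression function and nothing is shared across actions. The square-root rate is lost: against adaptive contexts the minimax smooth regret is $\tTheta((T/h)^{2/3})$, and we find its exact worst-case dependence on the per-action class up to logarithms. For losses built on a binary concept class there are three possible rates: $\sqrt{T/h}$ if the class is finite, $(T/h)^{2/3}$ if it is infinite and online learnable, and $T$ otherwise. In the middle case quantile regret keeps a $\sqrt T$ rate, so smooth regret is polynomially harder than the notion it was designed to dominate. All upper bounds come from one algorithm. It achieves $\sqrt{T/h}$ when each action has its own linear model, and the optimal rate $(T/h)^{(2\kappa+1)/(3\kappa+2)}$ for a Lipschitz model with $\kappa+2$ parameters. We also determine the Pareto frontier for adapting to an unknown $h$.
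\end{abstract}

\section{Introduction}

With a very large action space, a bandit learner cannot hope to find the best action. One remedy is to weaken the benchmark, for example to a quantile of the loss \citep{chaudhuri2018} or to a smoothed policy \citep{krishnamurthy2020}. \citet{zhu2022} introduced the \emph{smooth regret}, which dominates both notions: at each context the learner competes with the best distribution whose density with respect to a base measure is at most $1/h$. Their algorithm \sigw{} has smooth regret $O(\sqrt{T\,\RegSq/h})$, where $\RegSq$ is the regret of an online regression oracle for a class $\cF$ of functions of the context \emph{and} the action. Later work obtained reusable logged data \citep{rucker2023}, reductions to offline regression \citep{qin2026}, and first-order bounds \citep{yin2026}. All of these guarantees scale with the estimation complexity of $\cF$.

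These bounds are free of the number of actions only if the model generalizes from one action to another. A common practice is to fit a separate model for each action instead. Examples are the disjoint linear model of \citet{li2010}, the product classes of \citet{foster2018}, and the tabular regressor in the first experiment of \citet{zhu2022}. For such a class $\RegSq$ grows linearly with the number of actions until it reaches $T$, and the bounds above become vacuous.

Without contexts this is only a defect of the analysis. Sampling about $1/h$ actions and running a finite-armed algorithm on them gives regret $\tO(\sqrt{T/h})$ with no structure across actions \citep{chaudhuri2018,zhu2020}; see also \citet{wang2008,deheide2021}. It is therefore natural to expect that the $\sqrt T$ guarantee of \citet{zhu2022} extends to every problem in which each single action is easy to learn. We show that it does not, and we find the rates that replace it.

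The obstacle is simple to describe. Let half of the actions have loss $1/2$ at every context. Split the others into $m$ hidden groups, where group $j$ is good at context $j$ and bad elsewhere. The smooth benchmark gains about $1/(mh)$ per round from the good group. The learner pays about $m$ to find one member of that group, and nature then moves to the next context. The regret is thus of order $\min\{T/(mh),m^2\}$, which equals $(T/h)^{2/3}$ for the worst $m$.

\paragraph{Contributions.}
Suppose that the mean loss of each action lies in a known class $\cG$ of functions of the context.
\begin{itemize}
\item \emph{The worst case.} The minimax smooth regret is $\tTheta(\min\{T,(dR)^{1/3}(T/h)^{2/3}\})$ in the worst case over classes with regression regret $R$ for a single action and dual dimension $d$ (\cref{thm:upper,thm:parameters}). The second parameter is needed: a class of only $O(T)$ functions can force linear regret.
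\item \emph{A trichotomy.} When the loss of an action depends on the context through a concept from a binary class $\cC$, we determine the rate for every $\cC$ (\cref{tab:rates}). The exponent $2/3$ occurs for every infinite online learnable class. It disappears if the benchmark is the quantile or if the contexts are fixed in advance.
\item \emph{Faster rates for real-valued classes.} Our algorithm improves on $T^{2/3}$ according to the growth of the eluder dimension of $\cG$. It achieves $\tO(\sqrt{T/h})$ for the disjoint linear model with a continuum of actions. For a family of parametric Lipschitz models it achieves the exponents $3/5,5/8,7/11,\dots$, which we prove optimal (\cref{thm:real}).
\item \emph{Unknown smoothness.} In the middle case of the trichotomy, a regret budget of $B$ at $h=1/2$ forces regret of order $T/(h\sqrt B)$ at smaller $h$. One run of our algorithm attains this frontier (\cref{thm:pareto}).
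\end{itemize}

\begin{table}[t]
\centering
\caption{Minimax regret for the per-action class $\cG_\cC$ when $T^{-1/2}\le h\le 1/2$, up to logarithms and constants depending on $\cC$ (\cref{thm:trichotomy}). Here $\Ldim$ is the Littlestone dimension.}
\label{tab:rates}
\vspace{0.1in}
\begin{tabular}{lccc}
\toprule
& $\cC$ finite & $\cC$ infinite, $\Ldim(\cC)<\infty$ & $\Ldim(\cC)=\infty$\\
\midrule
Smooth regret, adaptive contexts & $\sqrt{T/h}$ & $(T/h)^{2/3}$ & $T$\\
Smooth regret, oblivious contexts & $\sqrt{T/h}$ & $\sqrt{T}/h$ & $T$\\
Quantile regret, either kind of contexts & $\sqrt{T/h}$ & $\sqrt{T}/h$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Organization}
\cref{sec:setting} defines the model. \cref{sec:alg} gives the algorithm and \cref{sec:lower} the lower bounds. \cref{sec:rates} combines them into tight rates for concrete classes. \cref{sec:adaptive} treats unknown smoothness, \cref{sec:standard} gives consequences for the standard regret, and \cref{sec:discussion} lists limitations and open questions. Complete proofs are in the appendices.

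\section{Problem Setting}
\label{sec:setting}

The action space is $\cA=[0,1)$ and the base measure $\mu$ is uniform. Our upper bounds hold unchanged on any probability space. In round $t\in[T]$ nature reveals a context $x_t\in\cX$, the learner plays $a_t\in\cA$, and it observes a loss $\ell_t\in[0,1]$. Given everything that precedes it, including the learner's randomness, $\ell_t$ has mean $f^\star(x_t,a_t)$ for a fixed unknown measurable $f^\star$.

\begin{assumption}[Per-action realizability]
\label{asm:realizable}
The learner knows a class $\cG$ of functions from $\cX$ to $[0,1]$ such that $f^\star(\cdot,a)\in\cG$ for every $a\in\cA$.
\end{assumption}

This is the realizability assumption of \citet{zhu2022} for the product class $\cF=\cG^{\cA}$. By default contexts are \emph{adaptive}: $x_t$ may depend on $f^\star$ and on earlier contexts, actions and observed losses. The guarantee of \sigw{} holds in this generality. Contexts are \emph{oblivious} if the sequence is fixed before the interaction. The minimax regret is the best worst-case expected regret of a learner that knows $\cG$, $T$ and $h$.

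\paragraph{Two benchmarks.}
Let $\cQ_h$ be the set of probability measures with density at most $1/h$ with respect to $\mu$. Define
\[
\Sm_h(x):=\inf_{Q\in\cQ_h}\E_{a\sim Q}[f^\star(x,a)],
\qquad
\nu_h(x):=\inf\{v:\mu(a:f^\star(x,a)\le v)\ge h\}.
\]
The \emph{smooth regret} of \citet{zhu2022} is
\[
\Reg_h(T):=\E\Big[\sum_{t=1}^T f^\star(x_t,a_t)-\Sm_h(x_t)\Big].
\]
The \emph{quantile regret} \citep{chaudhuri2018} has $\nu_h$ in place of $\Sm_h$. It is never larger, because $\Sm_h\le\nu_h$. The smooth regret can only grow as $h$ decreases. Individual rounds can contribute negatively to either regret, and our lower bounds must account for this.

\subsection{Oracles and Complexity Measures}

\paragraph{The oracles.}
The learner can sample from $\mu$. It also has an online regression oracle for a \emph{single} action.

\begin{assumption}
\label{asm:oracle}
On every sequence of at most $T$ pairs $(x_j,y_j)\in\cX\times[0,1]$, the oracle predicts $\widehat y_j\in[0,1]$ from $x_j$ and the earlier pairs, and
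$\sum_j(\widehat y_j-y_j)^2-\inf_{g\in\cG}\sum_j(g(x_j)-y_j)^2\le\RegSq(T)$.
\end{assumption}

We write $R:=2\RegSq(T)+4\log T$. The aggregating algorithm has square-loss regret $O(\log N)$ against any $N$ experts \citep{vovk1998}, so $R=O(\log(|\cG|T))$ for a finite class.

\paragraph{The dual dimension.}
Let $d\ge1$ bound the VC dimension of the family of sets $\{g\in\cG:g(x)\le v\}$, indexed by $x\in\cX$ and $v\in\mathbb{R}$. It controls how many random actions represent $\mu$ at all contexts at once.

\paragraph{The eluder dimension.}
We use the variant of the definition of \citet{russo2013} due to \citet{foster2021}. Let $\el(s)$ be the largest length of a sequence $(x_i,g_i)\in\cX\times\cG$ such that, for some $g^\star\in\cG$ and $s'\ge s$,
\[
|g_i(x_i)-g^\star(x_i)|>s'
\quad\text{and}\quad
\sum_{j<i}(g_i(x_j)-g^\star(x_j))^2\le s'^2
\qquad\text{for all } i.
\]
The function $\el$ is non-increasing, and $\el(1)=0$ for every class.

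\subsection{Additional Notation}
We assume $T\ge3$ and write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$. The symbols $\tO$ and $\tTheta$ hide powers of $\log T$. As usual, suprema over $\cX$ and $\cG$ are assumed measurable.

\section{An Algorithm for Per-Action Models}
\label{sec:alg}

\alg{} (\cref{alg:main}) samples $n$ actions once and runs one copy of the oracle for each. The first $k$ actions form the \emph{core} and the others form the \emph{reserve}. The core is explored by inverse gap weighting \citep{abe1999,foster2020}, using the rejection step of \sigw. The reserve is explored by optimism. If $i_\tau$ is the index played in round $\tau$ and $\widehat y_{\tau,i}$ is the prediction of copy $i$, we set
\begin{equation}
\label{eq:lcb}
\cG_{t,i}:=\Big\{g\in\cG:\sum_{\tau<t:\,i_\tau=i}(g(x_\tau)-\widehat y_{\tau,i})^2\le R\Big\},
\qquad
L_{t,i}:=\inf_{g\in\cG_{t,i}}g(x_t),
\end{equation}
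with $L_{t,i}:=1$ if the set is empty. Confidence sets of this form are due to \citet{abbasi2012}.

\begin{algorithm}[h]
\caption{\alg}
\label{alg:main}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithmic}[1]
\REQUIRE Integers $1\le k\le n\le T$, exploration parameter $\lambda>0$, regression oracle for $\cG$.
\STATE Draw $z_1,\dots,z_n$ independently from $\mu$ and start $n$ copies of the oracle.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and obtain the prediction $\widehat y_{t,i}$ of each copy $i$ at $x_t$.
\STATE Set $I_t(i):=\widehat y_{t,i}$ for $i\le k$, and $I_t(i):=L_{t,i}+i/n$ for $i>k$.
\STATE Let $v_t:=\min_{i\in[n]}I_t(i)$, attained at $\widehat\imath_t$.
\STATE Draw $j$ uniformly from $[k]$. With probability $\alpha_t(j):=1/(1+\lambda(\widehat y_{t,j}-v_t))$ set $i_t:=j$. Otherwise set $i_t:=\widehat\imath_t$.
\STATE Play $a_t:=z_{i_t}$ and update copy $i_t$ with $(x_t,\ell_t)$.
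\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Handicaps that grow with the sampling order.}
The $i$-th action carries the handicap $i/n$ when it is in the reserve. To see why, consider a set of actions of measure $p$ that beats the learner by $u$. It is worth $pu/h$ per round to the benchmark, and its first member appears near position $1/p$ of the sample. This member overcomes its handicap once $pu$ exceeds $1/n$, and all other sets are worth at most $1/(nh)$. Late actions therefore need to be learned only coarsely. Unequal handicaps were used by \citet{lattimore2015} to favor chosen arms in finite-armed bandits.

\begin{theorem}
\label{thm:upper}
Under \cref{asm:realizable,asm:oracle}, \cref{alg:main} satisfies, simultaneously for all $h\in(0,1]$,
\begin{equation}
\label{eq:raw}
\Reg_h(T)=\tO\Big(\frac T\lambda+\frac{\lambda kR}{h}+\frac{dT}{hn}+nR\,\el(k/n)\Big).
\end{equation}
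For any given $h,s\in(0,1]$, a suitable choice of $k,n,\lambda$ yields
\begin{equation}
\label{eq:tuned}
\Reg_h(T)=\tO\Big((sdR)^{1/3}(T/h)^{2/3}+\sqrt{dR\,(1+\el(s))\,T/h}\Big).
\end{equation}
\end{theorem}

\paragraph{Key features of \cref{alg:main}.}
\begin{itemize}
\item \emph{Statistical guarantees.} Taking $s=1$ gives $\tO((dR)^{1/3}(T/h)^{2/3})$ for every class, since the second term of \cref{eq:tuned} is the larger one only when both exceed $T$. Taking $s=1/T$ gives $\tO(\sqrt{T/h})$ whenever $d$, $R$ and $\el(1/T)$ are polylogarithmic in $T$.
\item \emph{Computation.} A round takes $n$ oracle predictions, one oracle update and $n-k$ evaluations of \cref{eq:lcb}, which is a convex program for linear classes. When $k=n$ there is no reserve, and the algorithm is \sigw{} on a random set of $n$ actions.
\end{itemize}

\paragraph{Proof sketch for \cref{thm:upper}.}
We compare both the learner and the benchmark with $v_t$. The learner's excess over $v_t$ is controlled by the oracle on the core and by the eluder dimension on the reserve. For the benchmark we use
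\begin{equation}
\label{eq:layer}
v-\Sm_h(x)\le\frac1h\,\E_{a\sim\mu}\big[(v-f^\star(x,a))_+\big]=\frac1h\int_0^1\mu\big(a:f^\star(x,a)\le v-u\big)\,du,
\end{equation}
which holds for all $v\le1$ by the definition of $\cQ_h$. No reserve action before position $nu$ has mean loss at most $v_t-u$. A relative deviation bound for VC classes then bounds the integrand by the contribution of the core plus $\tO(d/(nu))$.

The core alone keeps a $\sqrt T$ rate in the two easier problems of \cref{tab:rates}.

\begin{proposition}
\label{prop:easy}
With $k=n$ and suitable $n$ and $\lambda$, \cref{alg:main} has (a) quantile regret $\tO(\sqrt{dRT}/h)$ against adaptive contexts, and (b) smooth regret $\tO(\sqrt{RT}/h)$ against oblivious contexts.
\end{proposition}

\section{Lower Bounds}
\label{sec:lower}

Our main lower bound applies to any class that contains the following pattern. It is a rigid version of the configurations that define the star number \citep{hanneke2015,foster2021}.

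\begin{definition}
\label{def:star}
Let $s\in(0,1/4]$. An \emph{$s$-star of size $m$} in $\cG$ consists of contexts $\xi_0,\dots,\xi_m$ and functions $g_{\mathrm{safe}},g_0,\dots,g_m\in\cG$ such that, for all $j,l\in\{0,\dots,m\}$,
\[
g_{\mathrm{safe}}(\xi_l)=\tfrac12,
\qquad
g_j(\xi_l)=\begin{cases}\tfrac12-s&\text{if } j=l\ge1,\\[2pt] \tfrac12+s&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{theorem}
\label{thm:star}
Suppose that $\cG$ contains an $s$-star of size $m\ge1$. Let $0<p\le1/(48m)$ and $p\le h\le1/2$. For every learner there is an instance on which
\begin{equation}
\label{eq:either}
\Reg_{1/2}(T)\ge\frac{m}{2816\,ps}
\qquad\text{or}\qquad
\Reg_h(T)\ge\frac{psT}{8h}.
\end{equation}
Consequently, for every $h\le1/2$ the minimax smooth regret is
\begin{equation}
\label{eq:starbound}
\Omega\Big(\min\Big\{s^{1/3}(T/h)^{2/3},\ \sqrt{mT/h},\ sT\Big\}\Big).
\end{equation}
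\end{theorem}

The first two terms of \cref{eq:starbound} correspond to the two terms of \cref{eq:tuned}, with the size of the star in place of the eluder dimension. The contexts in the proof depend only on the learner's past actions and observed losses, so nature does not need to know $f^\star$.

\paragraph{Proof sketch for \cref{thm:star}.}
Half of the actions are safe, and each of the others is good at $\xi_j$ with probability $p$. The difficulty is that a learner who finds a good action beats the benchmark and can earn back the cost of the search. Nature therefore leaves $\xi_j$ as soon as an upper bound on the posterior probability that some action is good reaches $1/4$. Every play of a non-safe action then costs at least $s/2$ in expectation. A potential argument shows that forcing nature to move takes about $1/(ps^2)$ such plays. The learner either pays this price $m$ times or trails the benchmark in every round.

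A second construction shows that the factor $(dR)^{1/3}$ in \cref{thm:upper} is also tight.

\begin{theorem}
\label{thm:parameters}
For all $q,r\in[T]$ and $h\in[1/T,1/2]$ there is a finite class $\cG$ with $d=\tO(q)$ and $\log|\cG|=\tO(r)$ whose minimax smooth regret, even with noiseless losses, is
\[
\Omega\big(\min\{T,\ (qr)^{1/3}(T/h)^{2/3}\}\big).
\]
For $q=T$, $r=1$ and $h=1/2$ the class has $32T+1$ elements and the regret is $\Omega(T)$.
\end{theorem}

By \cref{prop:easy}(b), the last class has smooth regret $\tO(\sqrt T)$ against oblivious contexts.

\section{Tight Rates for Concrete Classes}
\label{sec:rates}

\subsection{Binary Concepts: A Trichotomy}

Suppose that each action has an unknown audience, described by a concept from a class $\cC\subseteq\{0,1\}^\cX$, and unknown mean losses inside and outside that audience. The per-action class is
\[
\cG_\cC:=\{x\mapsto b_{c(x)}:\ c\in\cC,\ b_0,b_1\in[0,1]\}.
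\]
We assume that $\cC$ contains a non-constant concept, since otherwise the contexts play no role. The Littlestone dimension $\Ldim(\cC)$ is the largest depth of a complete binary tree with contexts at its internal nodes such that every root-to-leaf path agrees with some concept \citep{littlestone1988}. It is finite exactly when $\cC$ is online learnable.

\begin{theorem}
\label{thm:trichotomy}
For every such $\cC$ and all $T^{-1/2}\le h\le1/2$, the minimax regrets for $\cG_\cC$ are those in \cref{tab:rates}, up to powers of $\log T$ and constants depending only on $\cC$.
\end{theorem}

For example, the singletons of an infinite set have Littlestone dimension one, and their rate is $(T/h)^{2/3}$. \citet{zhu2022} observed that smooth regret dominates quantile regret. The middle column shows that the stronger benchmark can cost a factor of $T^{1/6}$ on the same class and against the same kind of contexts.

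\subsection{Real-Valued Models: Intermediate Exponents}

The \emph{linear class} consists of the functions $x\mapsto(1+\langle\theta,x\rangle)/2$, with $\theta$ and $x$ in the Euclidean unit ball of $\mathbb{R}^\kappa$. The \emph{tent class} on $\cX=[0,1]^\kappa$ consists of the functions
\[
x\mapsto b-(r-\|x-c\|_\infty)_+,\qquad c\in[0,1]^\kappa,\quad 0\le r\le b\le1.
\]
In the tent model each action has a base loss $b$ and does better within distance $r$ of its ideal context $c$. Both classes have $O(\kappa)$ parameters and logarithmic regression regret, but their rates differ.

\begin{theorem}
\label{thm:real}
(a) For the linear class, \cref{alg:main} achieves $\Reg_h(T)=\tO(\kappa^{3/2}\sqrt{T/h})$.

(b) For the tent class with fixed $\kappa\ge1$ and $T^{-1/4}\le h\le1/2$, the minimax smooth regret is
\[
\tTheta\Big((T/h)^{\frac{2\kappa+1}{3\kappa+2}}\Big).
\]
\end{theorem}

The dependence on $T$ and $h$ in part (a) is optimal for $1/T\le h\le1/2$, because the problem contains the $\lfloor1/h\rfloor$-armed bandit \citep{auer2002}.

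\section{Adapting to an Unknown Smoothness Level}
\label{sec:adaptive}

For jointly learnable classes, \citet{zhu2022} combine several copies of \sigw{} through a master algorithm. With logarithmic regression regret they obtain $\tO(B+T/(hB))$ for all $h$ at once, where $B$ is a tuning parameter. \cref{alg:main} needs no master algorithm, because \cref{eq:raw} already holds for all $h$. It recovers this trade-off for classes of small eluder dimension. In the middle case of the trichotomy the optimal trade-off is different.

\begin{theorem}
\label{thm:pareto}
Let $\Ldim(\cC)<\infty$ and $B\in[4,T]$. Put $\psi:=B$ if $\cC$ is finite and $\psi:=\sqrt B$ if $\cC$ is infinite. For the class $\cG_\cC$, one choice of parameters in \cref{alg:main} gives
\[
\Reg_h(T)=\tO\Big(B+\frac{T}{h\psi}\Big)\qquad\text{for all } h\in(0,1],
\]
with constants depending on $\cC$. Conversely, a learner with $\Reg_{1/2}(T)\le B$ on all instances has worst-case regret $\Reg_h(T)=\Omega(T/(h\psi))$ for every $h\in[1/\psi,1/2]$. The upper bound with $\psi=B$ also holds for the linear class in fixed dimension.
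\end{theorem}

\section{Consequences for Standard Regret}
\label{sec:standard}

The standard regret uses the benchmark $\inf_a f^\star(x_t,a)$.

\textbf{Existing Results.}
Without contexts, \citet{zhu2020} give minimax and Pareto optimal rates when a fraction $h$ of the actions is optimal. \citet{hadiji2019} gives the Pareto optimal rates for losses that are $(L,\alpha)$-H\"older in the action with unknown parameters. \citet{zhu2022} extend both to contextual problems at the cost of a power of $\log|\cF|$. This factor is not logarithmic when $\cF$ has to cover all tables or all H\"older functions of the action.

\textbf{New Results.}
If the optimal actions have measure at least $h$ at every context, then the standard, quantile and smooth regrets coincide. The standard regret is then $\tTheta(\sqrt{T/h})$ for linear per-action models of fixed dimension. It is $\tTheta(\sqrt T/h)$ in the middle case of \cref{thm:trichotomy}, since the instances behind that lower bound (\cref{lem:oblivious}) have this property.

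Suppose instead that $f^\star$ is linear in the context and $(L,\alpha)$-H\"older in the action, with $L\ge1$. Then $\Sm_h(x)\le\inf_af^\star(x,a)+Lh^\alpha$. Applying \cref{thm:pareto} with $h=(LB)^{-1/(1+\alpha)}$ gives standard regret
\[
\tO\big(B+L^{1/(1+\alpha)}\,T\,B^{-\alpha/(1+\alpha)}\big)
\]
without knowledge of $L$ or $\alpha$. This is the frontier of \citet{hadiji2019}, with no entropy factor for the dependence on the action.

\section{Discussion}
\label{sec:discussion}

Smoothing the benchmark is not enough for a $\sqrt T$ guarantee on large action spaces, even when every action is easy to learn. Some further structure is needed. Generalization across actions suffices, as \citet{zhu2022} showed, and so does a small eluder dimension for each action.

Our lower bounds with exponents strictly between $1/2$ and $1$ use adaptive contexts, and \cref{prop:easy}(b) shows that they must. We have not optimized logarithmic factors, and we do not know whether $\kappa^{3/2}$ is optimal in \cref{thm:real}(a). For a general real-valued class, the eluder dimension in \cref{thm:upper} can be much larger than the largest star in \cref{thm:star}. Finding one parameter that gives the rate for every such class remains open.

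\appendix

\section{Proofs and Supporting Results from Section~\ref{sec:alg}}

In this appendix $g_i:=f^\star(\cdot,z_i)\in\cG$ and $\epsilon_{t,i}:=\widehat y_{t,i}-g_i(x_t)$. We write
\[
S_i:=\sum_{t:\,i_t=i}\epsilon_{t,i}^2,
\qquad
D:=4\log\big(4T^2(2T+1)^d\big)=O(d\log T).
\]

\subsection{Supporting Results}

We use the relative deviation inequality of Vapnik and Chervonenkis \citep{anthony1993}, combined with Sauer's lemma. If a family of sets has VC dimension at most $d$ and $\mu_N$ is the empirical measure of $N$ independent draws from $\mu$, then for every $\eta>0$,
\begin{equation}
\label{eq:vc}
\Pr\Big[\mu(U)-\mu_N(U)>\eta\sqrt{\mu(U)}\ \text{ for some $U$ in the family}\Big]\le4(2N+1)^de^{-N\eta^2/4}.
\end{equation}

\begin{lemma}
\label{lem:event}
We have $\E[S_i]\le R/2$ for all $i\in[n]$. Moreover, there is an event $\cE$ of probability at least $1-2/T$ on which $S_i\le R$ for all $i\in[n]$, and
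\begin{equation}
\label{eq:net}
\mu\big(a:f^\star(x,a)\le v\big)\le\frac{2\,|\{i\le N:g_i(x)\le v\}|+D}{N}
\qquad\text{for all } x\in\cX,\ v\in\mathbb{R},\ N\in[n].
\end{equation}
In particular, on $\cE$ we have $g_i\in\cG_{t,i}$ and $L_{t,i}\le g_i(x_t)$ for all $t$ and $i$.
\end{lemma}

\begin{proof}
Let $Z_i:=\sum_{t:\,i_t=i}\epsilon_{t,i}(\ell_t-g_i(x_t))$, a sum of martingale differences. Expanding the squares in \cref{asm:oracle} with comparator $g_i$ gives $S_i\le\RegSq(T)+2Z_i$. Hence $\E[S_i]\le\RegSq(T)\le R/2$. By Hoeffding's lemma applied round by round, $\E[\exp(2Z_i-S_i/2)]\le1$. So $2Z_i\le S_i/2+2\log T$ with probability at least $1-T^{-2}$, and then $S_i\le R$.

The sets $\{a:f^\star(x,a)\le v\}$ are the preimages under $a\mapsto f^\star(\cdot,a)$ of the sets that define $d$, so their VC dimension is at most $d$. Apply \cref{eq:vc} with $\eta^2=D/N$ and use $\eta\sqrt{\mu(U)}\le(\mu(U)+\eta^2)/2$. This gives \cref{eq:net} for a fixed $N$ with probability at least $1-T^{-2}$. A union bound over the $2n\le2T$ events completes the proof.
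\end{proof}

The next lemma is the usual analysis of inverse gap weighting, centered at $v_t$.

\begin{lemma}[The core]
\label{lem:core}
Define the nonnegative random variables
\[
V:=\sum_{t:\,i_t\le k}\big(g_{i_t}(x_t)-v_t\big)_+,
\qquad
W_t:=\frac1k\sum_{i\le k}\Big(v_t-\frac1\lambda-g_i(x_t)\Big)_+ .
\]
Then $\E[V]\le2T/\lambda+\lambda kR/8$ and $\E[\sum_tW_t]\le\lambda kR/8$.
\end{lemma}

\begin{proof}
For $i\le k$ let $\Delta_{t,i}:=\widehat y_{t,i}-v_t\ge0$. By the AM--GM inequality,
\[
(g_i(x_t)-v_t)_+\le\Delta_{t,i}+|\epsilon_{t,i}|\le\Delta_{t,i}+\frac1\lambda+\frac\lambda4\epsilon_{t,i}^2 .
\]
If $\widehat\imath_t\le k$ then $\Delta_{t,\widehat\imath_t}=0$. So the conditional expectation of $\Delta_{t,i_t}\ind\{i_t\le k\}$ before the draw in round $t$ equals $\frac1k\sum_{i\le k}\alpha_t(i)\Delta_{t,i}\le1/\lambda$. Summing over $t$ gives $\E[V]\le2T/\lambda+\frac\lambda4\sum_{i\le k}\E[S_i]$, and the first claim follows from \cref{lem:event}.

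Since $1/(\lambda\alpha_t(i))=1/\lambda+\Delta_{t,i}$, the AM--GM inequality also gives
\[
v_t-\frac1\lambda-g_i(x_t)=\epsilon_{t,i}-\frac1{\lambda\alpha_t(i)}\le\frac\lambda4\alpha_t(i)\,\epsilon_{t,i}^2 .
\]
Index $i\le k$ is played with conditional probability at least $\alpha_t(i)/k$. Therefore $\E[\sum_tW_t]\le\frac\lambda4\sum_{i\le k}\E[S_i]\le\lambda kR/8$.
\end{proof}

\begin{lemma}[The reserve]
\label{lem:reserve}
On $\cE$ we have $\sum_{t:\,i_t>k}(g_{i_t}(x_t)-v_t)\le5nR\,\el(k/n)\log n$.
\end{lemma}

\begin{proof}
Fix $i>k$ and let $w_t:=g_i(x_t)-L_{t,i}\in[0,1]$. We first show, by the counting argument of \citet{russo2013}, that
\begin{equation}
\label{eq:count}
|\{t:i_t=i,\ w_t>u\}|\le5R\,\el(u)/u^2\qquad\text{for all } u\in(0,1].
\end{equation}
For each such round $t$ choose $g^t\in\cG_{t,i}$ with $g_i(x_t)-g^t(x_t)>u$. Both $g^t$ and $g_i$ lie in $\cG_{t,i}$, so the triangle inequality gives $\sum_{\tau<t:\,i_\tau=i}(g^t(x_\tau)-g_i(x_\tau))^2\le4R$. Take $\lfloor4R/u^2\rfloor+1$ empty bins and process these rounds in order. Put $t$ in a bin whose current members $\tau$ satisfy $\sum_\tau(g^t(x_\tau)-g_i(x_\tau))^2\le u^2$. Such a bin exists by the pigeonhole principle. Each bin is a sequence as in the definition of $\el(u)$, with $g^\star=g_i$, so it has at most $\el(u)$ members. This proves \cref{eq:count}, since $R\ge1$.

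Index $i$ is played only when $v_t=L_{t,i}+i/n$. Hence
\[
\sum_{t:\,i_t=i}(g_i(x_t)-v_t)\le\sum_{t:\,i_t=i}\Big(w_t-\frac in\Big)_+
\le\int_{i/n}^1\frac{5R\,\el(u)}{u^2}\,du\le\frac{5nR\,\el(k/n)}{i}.
\]
Finally, $\sum_{i=k+1}^n1/i\le\log n$.
\end{proof}

\begin{lemma}[The benchmark]
\label{lem:benchmark}
On $\cE$, for all $t\in[T]$ and $h\in(0,1]$,
\[
v_t-\Sm_h(x_t)\le\frac1\lambda+\frac{2W_t}h+\frac{D(2+\log n)}{hn}.
\]
\end{lemma}

\begin{proof}
Let $v:=v_t-1/\lambda$, and note that $v\le\widehat y_{t,1}\le1$. For $u\in(0,1]$ put $N(u):=\max\{k,\lceil nu\rceil-1\}\in[n]$. If $k<i\le N(u)$ then $i/n<u$, and so
\[
g_i(x_t)\ge L_{t,i}\ge v_t-i/n>v-u .
\]
Thus only core actions are counted when we apply \cref{eq:net} with $N=N(u)$ at level $v-u$. Since $N(u)\ge k$,
\[
\mu\big(a:f^\star(x_t,a)\le v-u\big)\le\frac2k\,|\{i\le k:g_i(x_t)\le v-u\}|+\frac D{N(u)} .
\]
Over $u\in(0,1]$ the first term integrates to $2W_t$. The second integrates to $\frac Dn\sum_{j=0}^{n-1}1/\max\{k,j\}\le D(2+\log n)/n$. Now use \cref{eq:layer}.
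\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write the regret of round $t$ as $(g_{i_t}(x_t)-v_t)+(v_t-\Sm_h(x_t))$. By \cref{lem:reserve,lem:benchmark}, on $\cE$ the sum over $t$ is at most
\[
V+5nR\,\el(k/n)\log n+\frac T\lambda+\frac2h\sum_tW_t+\frac{TD(2+\log n)}{hn}.
\]
This quantity is nonnegative. Off $\cE$ the sum is at most $T$. By \cref{lem:core},
\[
\Reg_h(T)\le\frac{3T}\lambda+\frac{\lambda kR}h+\frac{TD(2+\log n)}{hn}+5nR\,\el(k/n)\log n+2,
\]
which proves \cref{eq:raw}.

For \cref{eq:tuned} we may assume that $d$ and $\el(s)$ are finite. Let
\[
n^\star:=\min\bigg\{\Big(\frac{d^2T}{hsR}\Big)^{1/3},\ \Big(\frac{dT}{hR(1+\el(s))}\Big)^{1/2}\bigg\}.
\]
Then $dT/(hn^\star)$ is the larger of the two terms in \cref{eq:tuned}. If $n^\star<1$, this term exceeds $T$. If $n^\star>T$, then $d/h>T$ and the second term exceeds $T$. In both cases there is nothing to prove. Otherwise take $n=\lfloor n^\star\rfloor$, $k=\lceil sn\rceil$ and $\lambda=\sqrt{Th/(kR)}$. Since $k\le1+sn^\star$ and $\el(k/n)\le\el(s)$, \cref{eq:raw} becomes
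\[
\tO\Big(\sqrt{RT/h}+\sqrt{sn^\star RT/h}+\frac{dT}{hn^\star}+n^\star R\,\el(s)\Big).
\]
Each of these four terms is at most $dT/(hn^\star)$ by the definition of $n^\star$. \qed

\subsection{Proof of Proposition~\ref{prop:easy}}

In both parts, if the chosen $n$ exceeds $T$ then the claimed bound is trivial.

(a) Take $k=n=\lceil2D/h\rceil$. The set $\{a:f^\star(x_t,a)\le\nu_h(x_t)\}$ has measure at least $h$. On $\cE$, \cref{eq:net} shows that at least $nh/4$ of the $z_i$ lie in it. Hence $v_t-1/\lambda-\nu_h(x_t)\le4W_t/h$. By \cref{lem:core} the quantile regret is at most $3T/\lambda+\lambda nR/h+2$. Choose $\lambda=\sqrt{Th/(nR)}$.

(b) Take $k=n=\lceil(\log T)/h\rceil$. We always have $v_t-1/\lambda-\min_ig_i(x_t)\le nW_t$. By \cref{lem:core},
\[
\E\Big[\sum_t g_{i_t}(x_t)-\min_ig_i(x_t)\Big]\le\frac{3T}\lambda+\frac{\lambda n^2R}4,
\]
which is $O(n\sqrt{RT})$ for $\lambda=\sqrt{T/(n^2R)}$. It remains to compare the minimum with the benchmark at a fixed context $x$. Let $F(v):=\mu(a:f^\star(x,a)\le v)$. We have
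\[
(1-F(v))^n\le(1-F(v)/h)_++(1-h)^n,
\]
by convexity if $F(v)\le h$ and by monotonicity otherwise. Every $Q\in\cQ_h$ gives the set $\{a:f^\star(x,a)>v\}$ probability at least $(1-F(v)/h)_+$. Integrating over $v\in[0,1]$ yields $\E[\min_ig_i(x)]\le\Sm_h(x)+1/T$. This applies to each $x_t$, because oblivious contexts are independent of the sample. \qed

\section{Proofs from Section~\ref{sec:lower}}

In each proof we draw $f^\star$ from a prior with finite support and bound the regret averaged over this prior. The bound then holds for some fixed $f^\star$. For $w\in[0,1]$ let $P_w$ be the Bernoulli distribution with mean $\frac12+s-2sw$, so that $P_w=wP_1+(1-w)P_0$. Bounding the KL divergence by the $\chi^2$ divergence gives, for $s\le1/4$,
\begin{equation}
\label{eq:kl}
\KL(P_w\,\|\,P_1)\le\frac{4s^2}{1/4-s^2}\le22s^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:star}}

\paragraph{The instance.}
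Actions in $[0,1/2)$ have the function $g_{\mathrm{safe}}$. Thus $\Sm_h\le\frac12$ at every context of the star, for all $h\le1/2$. Split $[1/2,1)$ into $K$ equal cells. Each cell $c$ independently receives a type $\theta_c$, which equals each $j\in[m]$ with probability $p$ and equals $0$ with probability $1-mp\ge1/2$. All actions in the cell have the function $g_{\theta_c}$. Losses are Bernoulli.

Call the draw \emph{balanced} if the actions of type $j$ have measure at least $p/4$ for every $j\in[m]$. The expected measure is $p/2$, so we can fix $K$ large enough that the draw is balanced with probability at least $3/4$.

Nature runs epochs $j=1,\dots,m$, shows $\xi_j$ throughout epoch $j$, and shows $\xi_0$ after the last epoch. At any time, let $\Lambda_{c,j}$ be the product of $P_1(\ell_t)/P_0(\ell_t)$ over the plays of cell $c$ made so far in epoch $j$, and let
\[
u_{c,j}:=\frac{2p\Lambda_{c,j}}{1+2p\Lambda_{c,j}} .
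\]
Each $u_{c,j}$ starts at $u_0:=2p/(1+2p)\le2p\le1/24$. Epoch $j$ ends as soon as some $u_{c,j}$ is at least $1/4$. Let $H$ be the number of rounds within the epochs in which the learner plays a cell.

\paragraph{Every play of a cell is costly.}
Contexts and actions are functions of past observations and of the learner's independent randomness. By Bayes' rule the types therefore remain independent given the history, and for $j\in[m]$,
\begin{equation}
\label{eq:posterior}
\Pr[\theta_c=j\mid\text{history}]=\frac{p\Lambda_{c,j}}{1-mp+p\sum_{l\in[m]}\Lambda_{c,l}}\le u_{c,j}.
\end{equation}
During epoch $j$ this is less than $1/4$, so a play of any cell has conditional mean loss at least $\frac12+\frac s2$. All other plays have mean loss at least $\frac12$. Hence
\begin{equation}
\label{eq:cost}
\E\Big[\sum_t\big(f^\star(x_t,a_t)-\tfrac12\big)\Big]\ge\frac s2\,\E[H].
\end{equation}

\paragraph{Ending the epochs takes many plays.}
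Let $\phi(z):=z-1-\log z\ge0$ and $\Phi:=\sum_{c,j}\phi(u_{c,j}/u_0)$. Initially $\Phi=0$. A play of cell $c$ in epoch $j$ changes only $u:=u_{c,j}$, and replaces it by $u':=uP_1(\ell)/P_u(\ell)$. By \cref{eq:posterior}, the loss $\ell$ has conditional distribution $P_\pi$ for some $\pi\le u$.

The ratio $P_1/P_u$ has mean $1$ under $P_u$. By the Cauchy--Schwarz inequality it has mean at least $1$ under $P_1$. So it has mean at most $1$ under $P_0$, and hence also under $P_\pi$, which is a mixture of $P_0$ and $P_u$. This shows that $\E[u'\mid\text{history}]\le u$. By \cref{eq:kl},
\[
\E\Big[\log\frac u{u'}\,\Big|\,\text{history}\Big]=\KL(P_\pi\,\|\,P_1)-\KL(P_\pi\,\|\,P_u)\le22s^2 .
\]
Each of the $H$ plays thus raises $\Phi$ by at most $22s^2$ in conditional expectation, and the final value satisfies $\E[\Phi]\le22s^2\,\E[H]$.

Once epoch $j$ has ended, some ratio $u_{c,j}/u_0$ stays at a value of at least $1/(8p)\ge6$. Since $\phi(z)\ge z/2$ for $z\ge6$, each completed epoch contributes at least $1/(16p)$ to $\Phi$. By Markov's inequality,
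\begin{equation}
\label{eq:finish}
\Pr[\text{all $m$ epochs end}]\le\frac{352\,ps^2}{m}\,\E[H].
\end{equation}

\paragraph{The two alternatives.}
If $\E[H]\ge m/(1408ps^2)$, then \cref{eq:cost} and $\Sm_{1/2}\le\frac12$ give the first inequality in \cref{eq:either}.

Otherwise the probability in \cref{eq:finish} is at most $1/4$. So with probability at least $1/2$ the draw is balanced and all $T$ contexts lie in $\{\xi_1,\dots,\xi_m\}$. For a balanced draw, put density $1/h$ on a set of measure $p/4$ of actions of type $j$ and on a set of measure $h-p/4$ of safe actions. This shows that $\Sm_h(\xi_j)\le\frac12-ps/(4h)$. Hence $\E[\sum_t(\frac12-\Sm_h(x_t))]\ge psT/(8h)$. Adding \cref{eq:cost} gives the second inequality in \cref{eq:either}.

\paragraph{The minimax bound.}
Let $\rho$ be the minimum in \cref{eq:starbound} and take $p:=\rho h/(48sT)\le h/48$. Apply \cref{eq:either} to a sub-star of size
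\[
m':=\min\{m,\lfloor1/(48p)\rfloor\}\ge\min\{m,1/(96p)\}.
\]
We have
\[
\frac{psT}h=\frac\rho{48},
\qquad
\frac m{ps}=\frac{48mT}{\rho h}\ge48\rho,
\qquad
\frac1{96p^2s}=\frac{24sT^2}{\rho^2h^2}\ge24\rho .
\]
Since $\Reg_h\ge\Reg_{1/2}$, both alternatives give $\Reg_h(T)=\Omega(\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:parameters}}

\paragraph{The class.}
Let $N:=16\lceil\max\{1/h,(T/(qrh))^{1/3}\}\rceil$ and $M:=qN$. A context is a pair $(l,U)$ with $l\in[r]$, $U\subseteq[M]$ and $|U|\le q$. The class $\cG$ consists of the constant $\frac12$ and the functions
\[
g_\theta(l,U):=\ind\{\theta_l\notin U\},\qquad\theta\in[M]^r .
\]
Since $M=O(T^2)$, we have $\log|\cG|=O(r\log T)$. There are at most $2r(M+1)^q+2$ sets of the form $\{g:g(x)\le v\}$, so $d=O(q\log T)$. For $q=T$, $r=1$ and $h=1/2$ we get $N=32$ and $|\cG|=32T+1$.

\paragraph{The instance.}
Losses equal their means. Actions in $[0,1/2)$ have loss $\frac12$, so $\Sm_h\le\frac12$ everywhere. Split $[1/2,1)$ into $K$ equal cells, and give each cell $c$ an independent uniform parameter $\theta^c\in[M]^r$. Call the draw \emph{balanced} if, for all $l$ and $j$, the cells with $\theta^c_l=j$ have total measure at least $1/(4M)$. Fix $K$ so that this has probability at least $3/4$.

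Nature runs phases $l=1,\dots,r$. In phase $l$ it shows $(l,U)$, where $U$ consists of the $q$ smallest elements of $[M]$ not yet \emph{retired} in that phase. A \emph{hit} is a play with loss $0$. After a hit on cell $c$, nature retires $\theta^c_l$. We also announce this value to the learner, which can only help it. The phase ends after $M/2$ hits. After the last phase nature shows $(1,\emptyset)$.

Let $H$ be the number of plays of cells during the phases, and let $Y$ be the number of hits.

\paragraph{Hits are rare.}
Each pair $(c,l)$ is hit at most once, because its value is then retired. Every observation constrains only the value of the pair that was played. So for a pair that has not been hit, $\theta^c_l$ is conditionally uniform outside the sets $U$ on which the pair has been played. If it has been played fewer than $N/2$ times, its next play is a hit with conditional probability at most $q/(M-qN/2)=2/N$. At most $2H/N$ pairs are played $N/2$ times or more. Therefore
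\[
\E[Y]\le4\E[H]/N\le\E[H]/4 .
\]
It follows that
\[
\E\Big[\sum_t\big(f^\star(x_t,a_t)-\tfrac12\big)\Big]\ge\E\Big[\frac H2-Y\Big]\ge\frac{\E[H]}4,
\qquad
\Pr[\text{all phases end}]\le\frac{\E[Y]}{rM/2}\le\frac{8\,\E[H]}{qrN^2}.
\]

\paragraph{Conclusion.}
If $\E[H]\ge qrN^2/32$, the regret is at least $qrN^2/128$. Otherwise, with probability at least $1/2$ the draw is balanced and the phases last for all $T$ rounds. In that case the actions with loss $0$ have measure at least $1/(4N)$ in every round. Since $1/(4N)\le h$, this gives $\Sm_h(x_t)\le\frac12-1/(8Nh)$, and the regret is at least $T/(16Nh)$. By the choice of $N$,
\[
qrN^2\ge(qr)^{1/3}(T/h)^{2/3}
\qquad\text{and}\qquad
\frac T{Nh}\ge\frac1{32}\min\{T,(qr)^{1/3}(T/h)^{2/3}\}.
\]
Both cases give the claimed bound. \qed

\section{Proofs and Supporting Results from Section~\ref{sec:rates}}

\subsection{Supporting Results}

The first lemma repeats the argument of \citet{auer2002} on consecutive blocks of rounds.

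\begin{lemma}
\label{lem:oblivious}
Let $T^{-1/2}\le h\le1/2$ and $K:=\lfloor1/h\rfloor$, and let $1\le m\le K/2$. Suppose that $\cG$ contains an $s$-star of size $m$ for every $s\in(0,1/4]$. Then the minimax quantile regret against oblivious contexts is $\Omega(\sqrt{mT/h})$. This holds on instances in which the optimal actions have measure at least $h$ at every context shown.
\end{lemma}

\begin{proof}
Let $J:=\lfloor T/m\rfloor\ge K$ and $s:=\sqrt{K/J}/20$. Split $\cA$ into $K$ equal cells. Choose distinct cells $c_1,\dots,c_m$ uniformly at random. Give $c_j$ the function $g_j$ of the star, and give all other cells $g_0$. Losses are Bernoulli. Show $\xi_1,\dots,\xi_m$ for $J$ rounds each, and then $\xi_0$. The quantile benchmark equals the minimum loss in every round, and each play outside $c_j$ in block $j$ has regret $2s$.

Condition on $c_1,\dots,c_{j-1}$ and on the history before block $j$. Then $c_j$ is uniform on $K'\ge K/2+1\ge2$ cells. Let $N_c$ count the plays of cell $c$ in block $j$. Write $\E_c$ for expectation when $c_j=c$, and $\E_0$ for expectation when all losses in the block have distribution $P_0$. Pinsker's inequality, the chain rule and \cref{eq:kl} give
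\[
\E_c[N_c]\le\E_0[N_c]+J\sqrt{11s^2\,\E_0[N_c]}.
\]
Average over the $K'$ cells and use Jensen's inequality. The expected number of plays of $c_j$ is at most
\[
J/2+J\sqrt{22s^2J/K}\le3J/4 .
\]
The total regret is thus at least $msJ/2=\Omega(\sqrt{mKT})$.
\end{proof}

The next lemma collects the properties of $\cG_\cC$. Part (iii) combines two known observations: an infinite concept class has infinite eluder dimension \citep{hanneke2024}, and a long eluder sequence contains a large star or many thresholds \citep{li2022}. We include a proof.

\begin{lemma}
\label{lem:concept}
Let $\cC$ contain a non-constant concept.
\begin{enumerate}
\item[(i)] If $\Ldim(\cC)<\infty$, then $\cG_\cC$ has $d=O(1)$ and an oracle with $R=O(\log T)$, with constants depending on $\cC$.
\item[(ii)] If $\cC$ is finite, then $\el(s)\le2^{|\cC|}$ for all $s>0$.
\item[(iii)] For every $s\in(0,1/4]$, the class $\cG_\cC$ contains an $s$-star of size $1$. If $\cC$ is infinite and $\Ldim(\cC)<\infty$, it contains $s$-stars of all sizes.
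\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $L:=\Ldim(\cC)$. \citet{bendavid2009} construct at most $(T+1)^L$ online predictors that see only the contexts, such that on any sequence of at most $T$ contexts every $c\in\cC$ is matched exactly by one of them. Combine each predictor with each pair of levels from $\{0,1/T,\dots,1\}$ and run the aggregating algorithm. Rounding the levels costs at most $2$ in total, so $R=O((L+1)\log T)$.

The VC dimension of $\cC$ is at most $L$, so that of its dual class is less than $2^{L+1}$ \citep{assouad1983}. Take $N$ functions in $\cG_\cC$, with concepts $c_1,\dots,c_N$. By Sauer's lemma, the vector $(c_i(x))_{i\le N}$ takes at most $(N+1)^{2^{L+1}}$ values as $x$ varies. This vector determines the values of the $N$ functions, and varying $v$ then selects at most $N+1$ subsets. If the functions are shattered, then $2^N\le(N+1)^{2^{L+1}+1}$, which bounds $N$.

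(ii) A sequence as in the definition of $\el$ cannot contain two contexts with the same vector $(c(x))_{c\in\cC}$.

(iii) The class $\cG_\cC$ contains all constants, which supply $g_{\mathrm{safe}}$ and $g_0$. A non-constant concept supplies $\xi_0$, $\xi_1$ and $g_1$.

Now let $\cC$ be infinite and put $\cC_0:=\cC$. For $i=1,2,\dots$, choose a context $x_i$ on which the concepts in $\cC_{i-1}$ do not all agree. Choose a label $y_i$ such that $\cC_i:=\{c\in\cC_{i-1}:c(x_i)=y_i\}$ is infinite, and choose $c_i\in\cC_{i-1}\setminus\cC_i$. Pass to an infinite subsequence on which $y_i$ has a constant value $y$. Then $c_i(x_i)=1-y$, and $c_i(x_j)=y$ for $j<i$. By Ramsey's theorem we may pass to a further infinite subsequence on which $c_i(x_j)$ has the same value for all $j>i$.

If that value is $1-y$, the $c_i$ are thresholds on an infinite sequence, and binary search gives shattered trees of every depth. This is excluded when $\Ldim(\cC)<\infty$. So the value is $y$, and on this sequence $c_i$ differs from $y$ only at $x_i$. Assigning the levels $\frac12+s$ to $y$ and $\frac12-s$ to $1-y$ gives stars of all sizes.
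\end{proof}

\subsection{Proof of Theorem~\ref{thm:trichotomy}}

In each column of \cref{tab:rates}, smooth regret with adaptive contexts is the hardest problem and quantile regret with oblivious contexts is the easiest. We use \cref{lem:concept} throughout.

\emph{Finite $\cC$.} \cref{thm:upper} with $s=1/T$ gives $\tO(T^{1/3}h^{-2/3}+\sqrt{T/h})$, which is $\tO(\sqrt{T/h})$ because $h\ge1/T$. \cref{lem:oblivious} with $m=1$ gives the matching lower bound.

\emph{Infinite $\cC$ with finite Littlestone dimension.} For the first row, \cref{thm:upper} with $s=1$ gives $\tO((T/h)^{2/3})$. \cref{thm:star} with $s=1/4$ and $m\ge(T/h)^{1/3}$ gives $\Omega(\min\{(T/h)^{2/3},T\})$, and the first term is the minimum when $h\ge T^{-1/2}$. For the other two rows, \cref{prop:easy} gives $\tO(\sqrt T/h)$, and \cref{lem:oblivious} with $m=\lfloor K/2\rfloor$ gives $\Omega(\sqrt T/h)$.

\emph{Infinite Littlestone dimension.} Choose a uniformly random root-to-leaf path in a shattered tree of depth $T$, and a concept $c$ that agrees with it. Show the contexts along the path. Let $f^\star(x,a)=c(x)$ for $a<1/2$ and $f^\star(x,a)=1-c(x)$ otherwise. Then $\nu_h=0$ at every context. Given the past and $x_t$, the label $c(x_t)$ is a fair coin, so every learner has expected regret $T/2$. \qed

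\subsection{Proof of Theorem~\ref{thm:real}}

(a) The sets that define $d$ are halfspaces in $\theta$, so $d\le\kappa+1$. Also $R=O(\kappa\log T)$ \citep{vovk2001} and $\el(1/T)=O(\kappa\log T)$ \citep{russo2013}. The claim is trivial for $h<1/T$. Otherwise apply \cref{eq:tuned} with $s=1/T$.

(b) We estimate the four quantities that enter \cref{thm:upper,thm:star}.

\emph{Regression.} The functions are Lipschitz in their $\kappa+2$ parameters, uniformly in $x$. Aggregation over a grid of mesh $1/T$ gives $R=O(\kappa\log T)$.

\emph{Dual dimension.} We have $g(x)\le v$ exactly when $b\le v$, or when $b-r-\sigma c_l\le v-\sigma x_l$ for all $l\in[\kappa]$ and $\sigma\in\{-1,1\}$. Each of these $2\kappa+1$ inequalities compares a number that depends only on $g$ with one that depends only on $(x,v)$. Hence at most $(N+1)^{2\kappa+1}$ subsets of any $N$ functions can be selected, and $d$ is bounded in terms of $\kappa$.

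\emph{Eluder dimension.} Partition $\cX$ into $\lceil4/s\rceil^\kappa$ cubes of side at most $s/4$, and consider a sequence as in the definition of $\el(s)$. The function $g_i-g^\star$ is $2$-Lipschitz in the sup norm, so its absolute value exceeds $s'-s/2\ge s'/2$ on the cube that contains $x_i$. That cube can hold at most three earlier points. Thus $\el(s)\le4\lceil4/s\rceil^\kappa$.

\emph{Stars.} Let $s\le1/4$, and take as contexts the grid of spacing $2s$. Use the tents centered at the grid points with $b=\frac12+s$ and $r=2s$, together with two constants. They form an $s$-star of size at least $\lfloor1/(2s)\rfloor^\kappa\ge(4s)^{-\kappa}$.

Now take $s:=\frac14(T/h)^{-1/(3\kappa+2)}$ and let $\rho:=(T/h)^{(2\kappa+1)/(3\kappa+2)}$. Both $s^{1/3}(T/h)^{2/3}$ and $\sqrt{s^{-\kappa}T/h}$ are of order $\rho$, so \cref{eq:tuned} gives the upper bound. The inequality $4sT\ge\rho$ is equivalent to $T\ge h^{-2-2/\kappa}$, which holds because $T\ge h^{-4}$. So \cref{eq:starbound} gives the lower bound. \qed

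\section{Proofs from Section~\ref{sec:adaptive}}

\begin{proof}[Proof of \cref{thm:pareto}]
\emph{Upper bounds.} Take $\lambda=T/B$ in \cref{eq:raw}. For finite $\cC$ and for the linear class, $d$, $R$ and $\el(1/T)$ are $O(\log T)$. The choice $k=1$ and $n=\lfloor B\rfloor$ then gives $\tO(B+T/(hB))$. For infinite $\cC$, take $k=n=\lfloor\sqrt B\rfloor$. Since $\el(1)=0$, this gives $\tO(B+T/(h\sqrt B))$.

\emph{Lower bounds.} We apply \cref{eq:either} to the stars of \cref{lem:concept}(iii). For finite $\cC$ take
\[
m=1,\qquad p=\frac h{48},\qquad s=\frac1{64hB}.
\]
For infinite $\cC$ take
\[
m=\lceil4\sqrt B\rceil,\qquad p=\frac1{48m},\qquad s=\frac14 .
\]
In both cases $h\in[1/\psi,1/2]$ implies $s\le1/4$, $p\le1/(48m)$ and $p\le h$. Also $m/(ps)\ge3072B$, so the first alternative in \cref{eq:either} would contradict $\Reg_{1/2}(T)\le B$. The second alternative therefore holds on some instance, and it gives $\Reg_h(T)\ge psT/(8h)=\Omega(T/(h\psi))$.
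\end{proof}

\end{document}
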